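# An Iterated Dissection Algorithm for Near-Global Minimization of Non-convex Total Generalized Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex total generalized variation (TGV) is designed to recover piecewise affine images with sharp edges, but the algorithms in use guarantee only stationarity. We show that for denoising and depth map fusion on a square grid of $n$ pixels, the global minimum can be approximated within any fixed factor $1+\varepsilon$ in polynomial time. We assume that the potential acts coordinate-wise, that the data are integers, and that the data, weights and inverse weights are polynomially bounded. The result holds for the $\ell_p$ potentials, regularized or not. For fixed weights and a fixed range of gray values, it holds for every concave increasing Lipschitz potential, including the logarithmic one.

The data term is essential. For optical flow with a non-convex matching cost, given by lists of candidate displacements, TGV with a Lipschitz potential is NP-hard to approximate within $n^{1/2-\xi}$ for every $\xi>0$. The exponent $1/2$ is attained by a randomized algorithm, up to a logarithmic factor.

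## 1. Introduction

A variational model describes the desired image as the minimizer of an energy. If the energy is not convex, the image we compute may have little to do with that minimizer.

Ochs, Dosovitskiy, Brox and Pock [13] combined total generalized variation [4] with concave potentials and obtained visibly better images, flow fields and depth maps. Their iterated $\ell_1$ algorithm decreases the energy, and under suitable conditions its accumulation points are stationary. They motivate it by asking, in effect, which non-convex vision models escape the worst-case complexity of non-convex optimization. We study this question for their TGV model, with the global minimum as the benchmark.

A natural approach is to cut the image along lines and guess the solution on each cut. For a first-order regularizer, a wrong guess can be paid for by a jump along the cut. For TGV this is too expensive, since a shallow crease costs much less than a jump. The error must be spread over a two-dimensional region, and this disturbs the data term. We therefore guess the *difference* between a minimizer and the current iterate. This difference is controlled both in the regularizer and in the norm of the data term.

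- We give an algorithm that solves a sequence of dynamic programs. For denoising and depth map fusion with polynomially bounded integer data, weights and inverse weights, it comes within a factor $1+\varepsilon$ of the global minimum. For coordinate-wise $\ell_p$ potentials it needs $n^{O(1/(p\varepsilon))}$ operations. For general concave increasing Lipschitz potentials it is polynomial when the weights and the data range are fixed (Theorem 1).

- For denoising with $\ell_p$ potentials, we bound the excess energy by $O(\varepsilon)$ times the regularizer of the minimizer, plus an inverse polynomial term. The residual due to noise does not enter the bound (Corollary 1).

- For optical flow with candidate-list matching costs, we determine the best approximation exponent. It is $1/2$ for Lipschitz potentials and $p/2$ for $t^p$ (Theorem 2).

These are results on complexity. The degree of the polynomial is large, and we make no claim of practical efficiency.

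## 2. Related work

TGV was introduced in [4] and applied to depth map fusion in [16]. The analysis of [13] was extended in [14] to convergence of the iterates under the Kurdyka–Łojasiewicz property. Recent difference-of-convex methods for non-convex total variation [11] likewise give descent and optimality conditions for limit points. These results do not bound the gap to the global minimum.

More is known for first-order regularizers. Convex regularizers on ordered labels can be minimized globally with arbitrary data terms [7, 15]. Expansion moves give a factor 2 for the Potts model [3], and metric labeling with $k$ labels has an $O(\log k)$ approximation [8, 5]. The scheme of [6] for planar Markov random fields concerns the maximization of non-negative scores and does not transfer to minimization. General planar energy minimization is inapproximable [9]. Second-order models with non-convex data terms have been treated by fusion moves [18] and by splitting [17], without approximation ratios. We know of no published approximation scheme for non-convex TGV.

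Several of our tools are borrowed. Randomly shifted dissections combined with dynamic programming are due to Arora [1]; see also Mitchell [12]. We use the Faber–Schauder basis on the cuts and extend it to the plane in the spirit of hierarchical bases [19]. Scale-by-scale quantization is familiar from entropy estimates for Sobolev balls [2]. The hardness proof uses Marx's grid tiling encoding of cliques [10]. The new ingredient is a way to simplify a second-order field on all cuts simultaneously, at small cost in both terms of the energy.

## 3. A non-smooth and non-convex second-order problem

Let $\Omega=\{0,\dots,N-1\}^2$, $N\ge3$, and $n=N^2$. A *field* is a pair $x=(u,w)$ with $u\colon\Omega\to\mathbb R$ and $w\colon\Omega\to\mathbb R^2$. A *potential* is a continuous, concave, non-decreasing function $\varphi$ on $[0,\infty)$, normalized by $\varphi(0)=0$ and $\varphi(1)=1$, and extended evenly to $\mathbb R$. It is subadditive and satisfies $\varphi(t)\ge\min(|t|,1)$.

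Let $\nabla_i$ be the forward difference in direction $i$. Terms whose differences leave $\Omega$ are omitted. We consider

$$\min_x F(x),\qquad F(x):=D(u)+R(x),\qquad D(u):=\frac\lambda K\sum_{i=1}^K\|u-g_i\|_q^q, \tag{1}$$

$$R(x):=\alpha_1\sum_{y,i}\varphi\big(\nabla_iu(y)-w_i(y)\big)+\alpha_2\sum_{y,i,j}\varphi\big(\nabla_iw_j(y)\big).$$

Here $q\in\{1,2\}$, the weights are positive, and the images $g_i$ have integer values. The unknowns are real. Write $F^*=\min F$.

Fix $\varepsilon\in(0,\frac12]$. Let $M$ be an upper bound for $n$, $K$, $1/\varepsilon$, all $\|g_i\|_\infty$, the weights $\lambda,\alpha_1,\alpha_2$, and their reciprocals. An *operation* is an arithmetic operation, a comparison, or an evaluation of $\varphi$.

**Theorem 1.** *A field $x$ with $F(x)\le(1+\varepsilon)F^*$ can be computed deterministically in $M^{O(\kappa/\varepsilon)}$ operations in each of the following cases.*

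*(a) The function $\varphi(t)/t^p$ is non-decreasing for some $p\in(0,1]$. Then $\kappa=\lceil1/p\rceil$.*

*(b) The potential $\varphi$ is Lipschitz. Then $\kappa$ depends only on $\varphi$, $\alpha_1/\lambda$, $\max_i\|g_i\|_\infty$ and $\varepsilon$.*

In this section $\lesssim$ and $O(\cdot)$ hide absolute constants. We enlarge $M$ to a power of two with $M\ge64$.

We may assume $\alpha_1\le4\alpha_2$. Indeed, put $z=\nabla u-w$, with $z=0$ where the difference is omitted. Replacing $w$ by $w+z$ removes the first sum in $R$ and increases the second by at most $4\alpha_2\sum\varphi(z_i(y))$. If $\alpha_1>4\alpha_2$, we therefore solve the problem with $\alpha_1=4\alpha_2$ and apply this replacement to the result.

We measure a perturbation $\eta=(\eta_u,\eta_w)$ by

$$J(\eta):=\lambda\|\eta_u\|_q^q+R(\eta).$$

The regularizer $R$ is even and subadditive. The triangle inequality and the identity $\nabla_j\nabla_iu=\nabla_jz_i+\nabla_jw_i$ give

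$$\lambda\|u-u'\|_q^q\le2^{q-1}\big(D(u)+D(u')\big), \tag{2}$$

$$R(x)\ge\min(\alpha_1,\alpha_2)\,\varphi\big(\nabla_j\nabla_iu(y)\big). \tag{3}$$

**Lemma 1.**

*(i) If $D(u)\le D(0)$, then $\|u\|_\infty\le2M^2$. Minimizers of $F$ exist, and they remain minimizers when $w$ is clipped to $[-4M^2,4M^2]$.*

*(ii) Either all $g_i$ equal the same affine function, or $F^*\ge M^{-3}$.*

*(iii) For all fields $x$ and $\eta$, $F(x+\eta)\le2F(x)-F^*+2J(\eta)$.*

*Proof.* (i) Use (2) and $D(0)\le\lambda nM^q$. Clipping $w$ to an interval containing all values of $\nabla u$ increases no term of $R$. Existence follows by compactness.

(ii) If two images differ at some pixel, then $D\ge\lambda/(2K)$. Otherwise they all equal one image $g$. If $g$ is not affine, one of its second differences has modulus at least 1. Then either $\|u-g\|_\infty\ge1/8$, so that $D\ge\lambda/64$, or (3) gives $R\ge\min(\alpha_1,\alpha_2)/2$.

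(iii) For both values of $q$ we have $F(x+\eta)+F(x-\eta)\le2F(x)+2J(\eta)$. Now use $F(x-\eta)\ge F^*$. □

The affine case of (ii) is solved by inspection, so we assume $F^*\ge M^{-3}$.

### 3.1. Iterated dissection

**The dissection.** Let $B$ be the largest power of two with $B\le(N-1)/2$. Given a shift $\zeta\in\{0,\dots,B-1\}^2$, we use coordinates with origin $\zeta$. The *level* of an integer is the largest power of two, at most $B$, that divides it. The level of a row or column of $\mathbb Z^2$ is the level of its fixed coordinate.

An *$L$-segment* consists of the points strictly between two consecutive points of $L\mathbb Z^2$ on a line of level $L$. An *$L$-junction* is a point whose two coordinates both have level $L$. Segments and junctions partition $\mathbb Z^2$, and we call them *blocks*.

A point $\nu$ of an $L$-segment is a *node* of level $L$. Its other coordinate has a level $\ell<L$, the *scale* of $\nu$. An $L$-segment has $L/(2\ell)$ nodes of scale $\ell$.

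Let $e$ be the direction of the segment. Let $T_\nu(y)=(1-|y-\nu|/\ell)_+$ on its line, and $T_\nu=0$ elsewhere. Every function $f$ on the segment and its two endpoints has the Faber–Schauder expansion

$$f=\text{affine}+\sum_\nu d_\nu(f)\,T_\nu,\qquad d_\nu(f):=f(\nu)-\tfrac12\big(f(\nu-\ell e)+f(\nu+\ell e)\big). \tag{4}$$

**The codebooks.** The absolute constants $C_0,C_1,C_2\in\mathbb N$ are fixed in Section 3.2. Let $L_0$ be the least power of two with $L_0\ge64C_1/\varepsilon$, and let $r$ be the least power of two with $r\ge L_0\log_2n$. Put

$$r_L=\min(L,r),\qquad\delta_0=M^{-C_0\kappa},\qquad\mathcal Z=\delta_0\mathbb Z\cap[-1/\delta_0,1/\delta_0].$$

A node is *fine* if $r\ell<L$ and *coarse* otherwise. An $L$-segment has fewer than $r_L$ coarse nodes.

On a junction, or on an $L$-segment with $L\le L_0$, a *codeword* is any function with values in $\mathcal Z$. On a longer segment it is a function

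$$f_0+\sum_{\nu\text{ coarse}}m_\nu\,\delta^{(\ell(\nu))}\,T_\nu,\qquad m_\nu\in\mathbb Z,\qquad\sum_\nu\log_2(1+|m_\nu|)\le C_2\kappa r. \tag{5}$$

Here $f_0$ is affine with endpoint values in $\mathcal Z$, and each step size $\delta^{(\ell)}$ is a power of two in $[\delta_0,M^3]$.

**The iteration.** Let $\mathcal S_\zeta(u^\circ)$ be the set of fields $(u,w)$ such that, on the part in $\Omega$ of each block, each of the functions $u-u^\circ$, $w_1$, $w_2$ agrees with a codeword. Starting from $x^0=0$, we compute

$$x^{k+1}\in\arg\min\Big\{F(x):\ x\in\{x^k\}\cup\bigcup_\zeta\mathcal S_\zeta(u^k)\Big\}. \tag{6}$$

The energy does not increase. In particular, $D(u^k)\le D(0)$ for all $k$.

### 3.2. Convergence analysis

The analysis has three steps:

1. Show that (6) can be solved exactly in polynomial time.
2. Show that a small perturbation moves a near-optimal field into one of the sets $\mathcal S_\zeta(u^k)$.
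3. Deduce that the gap to $F^*$ decreases geometrically until it is of order $\varepsilon F^*$.

**Proposition 1.** *One step of Algorithm* (6) *takes $M^{O(\kappa/\varepsilon)}$ operations.*

*Proof.* An integer $m$ has a prefix code of length $O(1+\log(1+|m|))$. Hence the integers in (5) need $O(\kappa r)$ bits. The step sizes need $O(\log r\cdot\log(\kappa\log M))=O(r+\kappa\log M)$ bits. An element of $\mathcal Z$ needs $O(\kappa\log M)$ bits. So every block has $M^{O(\kappa/\varepsilon)}$ codewords, and they can be listed.

Fix one of the at most $n$ shifts, and consider the open squares of the grids $L\mathbb Z^2$ for $L=1,2,4,\dots,B$. Each side of such a square, without its corners, lies in a single segment. Each term of $F$ involves one pixel or two adjacent pixels. Thus the inside of a square interacts with the outside only through these four segments.

For each square meeting $\Omega$ and each choice of codewords on its four segments, tabulate the minimum of the terms that involve its inside. Squares of side 1 are empty. A square of side $2L$ is the disjoint union of one junction, four $L$-segments and four squares of side $L$. Its table is therefore obtained by enumerating the codewords on five blocks. Finally, only $O(1)$ blocks of level $B$ meet $\Omega$, and we enumerate their codewords as well. □

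For the second step we must change a coefficient in (4) without changing the coefficients on any other segment. The prices of such a change will be

$$\psi^u_\ell(t):=\lambda\ell^2|t|^q+\ell\min\{\alpha_1\varphi(t),\,\alpha_2\varphi(t/\ell)\},\qquad\psi^w_\ell(t):=\alpha_2\ell\,\varphi(t).$$

For a node $\nu$ of scale $\ell$, define the pyramid $P_\nu(y)=(1-\|y-\nu\|_1/\ell)_+$ on $\mathbb Z^2$.

**Lemma 2.** *Fix a node $\nu$ of scale $\ell$, one of the components $u,w_1,w_2$, its price $\psi$, and a number $a\ge0$. There is a field $A$ on $\mathbb Z^2$, with entries in $[-1,1]$, such that:*

*(i) On the segment of $\nu$, the chosen component of $A$ equals $T_\nu$ and the other two vanish.*

*(ii) On every other segment, all components of $A$ are affine.*

*(iii) $R(tA)\lesssim\psi(a)$ whenever $|t|\le a$.*

*(iv) $0\le A_u\le P_\nu$, and $A_u=0$ if the chosen component is $w_1$ or $w_2$.*

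*Proof.* First consider the field whose chosen component is $T_\nu$ and whose other components vanish. It satisfies (i), (ii) and (iv), and it affects $O(\ell)$ terms of $R$. For a component of $w$ this gives $R(tA)\lesssim\alpha_2\ell\varphi(a)$, because $\alpha_1\le4\alpha_2$. For $u$ it gives $R(tA)\lesssim\alpha_1\ell\varphi(a)$.

It remains to treat the component $u$ when $\alpha_2\varphi(a/\ell)<\alpha_1\varphi(a)$. Take $A_u=P_\nu$. Put $A_w=0$ on the line containing the segment of $\nu$, and $A_w=\nabla P_\nu$ elsewhere. Non-zero terms of $R(tA)$ occur only along the two axes and the boundary of the pyramid. There are $O(\ell)$ of them, with arguments of modulus at most $2a/\ell$. This proves (iii), and (i) and (iv) are clear.

For (ii), move the origin to $\nu$ and suppose that its segment lies on $y_1=0$. The field vanishes outside $\|y\|_1\le\ell$, and it vanishes on the other segments of the line $y_1=0$. Any other line of level greater than $\ell$ meets $\|y\|_1\le\ell$ at most in a point $(0,\pm\ell)$, where $A=0$.

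A segment of level $L'\le\ell$ is an open edge of the grid $L'\mathbb Z^2$, also in the new coordinates, and it does not meet $y_1=0$. Along it, the signs of $y_1$ and $y_2$ are constant, and the integer $\|y\|_1-\ell$ is non-zero and has constant sign. If this sign is positive, then $A=0$ on the segment. If it is negative, then $A_u=1-\|y\|_1/\ell$ is affine there. Moreover $(A_w)_i$ is constant, equal to $-1/\ell$ for $y_i\ge0$ and to $1/\ell$ for $y_i<0$. □

Now fix a current field $x^\circ$ and a target field $x^*$. Put

$$v=u^*-u^\circ,\qquad V=\lambda\|v\|_q^q+R(x^*)+R(x^\circ).$$

Segments may leave $\Omega$, so we extend each row and column of $\Omega$ by $B$ points at both ends. The functions $w^*_j$ are extended by constants.

On a line of direction $i$, write $v(t+1)-v(t)=z(t)+b(t)$ with $b=w^*_i-w^\circ_i$. At the end $t=0$ we set

$$v(-t)=3v(t)-2v(2t)\qquad(1\le t\le B),$$

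$$f(-t-1)=-3f(t)+2f(2t)+2f(2t+1)\qquad(f\in\{z,b\},\ 0\le t<B).$$

The other end is treated symmetrically. The identity $\nabla v=z+b$ is preserved, and $b(0)-b(-1)=-2(b(1)-b(0))$. Hence each new value of $v$, $z$ or $\nabla b$ is a bounded integer combination of $O(1)$ old values of the same kind, and each old value is used $O(1)$ times. Summing over all extended lines, we obtain

$$\sum\Big(\lambda|v|^q+\alpha_1\varphi(z)+\alpha_2\varphi(\nabla b)+\alpha_2\sum_j\varphi(\nabla w^*_j)\Big)\lesssim V. \tag{7}$$

From now on we consider only nodes whose three points $\nu$, $\nu\pm\ell e$ lie on an extended line. This includes all nodes of segments that meet $\Omega$. Let $\zeta$ be uniformly random.

**Lemma 3.** *For fixed $\ell<L$, with the sum taken over nodes of level $L$ and scale $\ell$,*

$$\mathbb E\sum_\nu\Big(\psi^u_\ell(d_\nu(v))+\sum_j\psi^w_\ell(d_\nu(w^*_j))\Big)\lesssim\frac\ell L\,V.$$

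*Proof.* A given point of an extended line is such a node with probability at most $1/(L\ell)$. Also $|d_\nu(v)|^q$ is at most a constant times the sum of $|v|^q$ over its three points. By (7), the terms $\lambda\ell^2|d_\nu(v)|^q$ contribute $O(V\ell/L)$.

Let $Z_\nu$ and $W_\nu$ be the sums of $|z|$ and $|\nabla b|$ between $\nu-\ell e$ and $\nu+\ell e$. Comparing the increments on the two halves gives

$$|d_\nu(v)|\le\tfrac12(Z_\nu+\ell W_\nu)\le\max(Z_\nu,\ell W_\nu).$$

So the minimum in $\psi^u_\ell(d_\nu(v))$ is at most $\alpha_1\sum\varphi(z)+\alpha_2\sum\varphi(\nabla b)$, summed over this interval. Likewise $\varphi(d_\nu(w^*_j))\le\sum\varphi(\nabla w^*_j)$.

On one line, the intervals of scale $\ell$ do not overlap. The line has level $L$ with probability at most $1/L$. Multiplying by $\ell$ and using (7) completes the proof. □

The quadratic data term is not subadditive, so we also need to control the overlap of the pyramids.

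**Lemma 4.** *If $q=2$, then*

$$\mathbb E\,\lambda\Big\|\sum_{\nu\text{ fine}}|d_\nu(v)|P_\nu\Big\|_2^2\lesssim\frac V{L_0}.$$

*Proof.* For a fine node put $\omega_\nu=(r\ell/L)^{1/2}<1$. The Cauchy–Schwarz inequality at each point bounds the squared norm by

$$\sum_{\nu\text{ fine}}\frac{d_\nu(v)^2}{\omega_\nu}\,S_\nu,\qquad S_\nu:=\sum_{\mu\text{ fine}}\omega_\mu\langle P_\nu,P_\mu\rangle. \tag{8}$$

Fix a point $\nu$ of an extended line, and condition on its being a fine node of that line with level $L$ and scale $\ell$. This determines $d_\nu(v)$. We claim that the conditional expectation of $S_\nu$ is $O(\ell^2)$. Group the nodes $\mu$ by their scale $\ell'$. They lie on lines of level greater than $r\ell'$, and in particular $r\ell'<B$.

*Scales $\ell'\le\ell$.* Only nodes within distance $2\ell$ contribute. They lie on $O(1+\ell/(r\ell'))$ lines, with $O(\ell/\ell')$ nodes on each. Each inner product is $O(\ell'^2)$. The contribution is $O(\ell\ell'+\ell^2/r)$, which sums over $\ell'$ to $O(\ell^2)$ since $r\ge\log_2n$.

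*Scales $\ell'>\ell$.* Only $O(1)$ nodes contribute, all within distance $2\ell'$, and each inner product is $O(\ell^2)$. For nodes whose segment is on the line of $\nu$, the weights $\omega_\mu$ form a geometric series with sum $O(1)$. Any other node requires a different line, with coordinate divisible by $r\ell'$, within distance $2\ell'$ of $\nu$. This event has conditional probability $O(1/r)$:

- For a perpendicular line, the relevant coordinate of $\nu$ is uniform among the odd multiples of $\ell$ modulo $r\ell'$.
- A parallel line has distance at least $\min(L,r\ell')$ from $\nu$, so the event requires $L\le2\ell'$. In that case the relevant coordinate is uniform among the odd multiples of $L$ modulo $r\ell'$.

There are at most $\log_2n$ scales, and the claim follows.

By the claim and Lemma 3, $\lambda$ times the expectation of (8) is at most a constant times

$$V\sum_L\sum_{\ell<L/r}\frac\ell L\Big(\frac L{r\ell}\Big)^{1/2}\lesssim V\,\frac{\log_2n}r\le\frac V{L_0}.\qquad\square$$

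We now use three conditions on the integer $\kappa\ge1$ and a number $H\le4M^2$. They are verified in Lemma 5.

(C1) $\varphi(t)\le2t^{1/\kappa}$ for $0\le t\le1$.

(C2) The inequality $t/\delta\le(2\psi(t)/\psi(\delta))^\kappa$ holds for $\psi=\psi^u_\ell$ whenever $0<\delta\le t$, and for $\psi=\psi^w_\ell$ whenever $0<\delta\le t\le2H$.

(C3) Some field $x^*$ satisfies $\|w^*\|_\infty\le H$, $D(u^*)\le D(0)$ and $F(x^*)\le(1+\varepsilon/16)F^*$.

**Proposition 2.** *Assume* (C1) *and* (C2). *Let $D(u^\circ),D(u^*)\le D(0)$ and $\|w^*\|_\infty\le H$. Then there are a shift $\zeta$ and a field $\eta$ with*

$$x^*+\eta\in\mathcal S_\zeta(u^\circ),\qquad J(\eta)\le\frac\varepsilon{64}V+M^{-8}.$$

*Proof.* We delete the fine coefficients and round the coarse ones. By Lemma 1(i), all coefficients have modulus at most $40M^2\le M^3$. Call a quantity *negligible* if it is at most $M^{O(1)}\delta_0^{1/\kappa}=M^{O(1)-C_0}$, where the implied constant does not depend on $C_0$.

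*Quantization.* Fix an $L$-segment that meets $\Omega$, with $L>L_0$. Fix one of the functions $v,w^*_1,w^*_2$ and a scale $\ell$. Let $d_\nu$ be its coefficients at this scale, $\psi$ their price, and $\tau$ the mean of the numbers $\psi(d_\nu)$. Put

$$\theta=\min\big\{1,(L/(\ell r_L))^2\big\}.$$

At a fine scale, $\theta=1$. There we set $c_\nu=-d_\nu$ and $a_\nu=|d_\nu|$.

At a coarse scale, let $\delta$ be the largest power of two in $[\delta_0,M^3]$ with $\psi(\delta)\le\theta\tau$. If there is none, let $\delta=\delta_0$. Round each $d_\nu$ to one of the two neighboring multiples $m_\nu\delta$, at random, independently and without bias. Set $c_\nu=m_\nu\delta-d_\nu$ and $a_\nu=\delta$.

*Length of the code.* If $|d_\nu|\le2\delta$, then $|m_\nu|\le2$. Otherwise $\tau>0$ and $\delta<M^3$, so $\psi(2\delta)>\theta\tau$. Condition (C2) then gives

$$\log_2(1+|m_\nu|)\lesssim\kappa\log\Big(2+\frac{\psi(d_\nu)}{\theta\tau}\Big).$$

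A coarse scale has $r_L\sqrt\theta/2$ nodes. By Jensen's inequality they contribute $O(\kappa r_L\sqrt\theta\log(2+1/\theta))$ to the sum in (5). The values of $\theta$ at the coarse scales are distinct powers of $1/4$. So the total is $O(\kappa r)$ for every outcome of the rounding. This fixes $C_2$.

*Cost.* Let $\eta'$ be the restriction to $\Omega$ of $\sum c_\nu A_\nu$. The sum runs over the nodes above and the three components, and $A_\nu$ is given by Lemma 2 with $a=a_\nu$. Note that $|c_\nu|\le a_\nu$, and that $A_\nu$ does not depend on the rounding.

At each scale of each segment we have $\sum\psi(a_\nu)\le\theta\sum\psi(d_\nu)$, up to terms $\psi(\delta_0)$. By (C1), the total of these terms is negligible. Apart from them, Lemma 3 gives

$$\mathbb E\sum\psi(a_\nu)\lesssim V\sum_{L>L_0}\sum_{\ell<L}\theta\,\frac\ell L\lesssim V\sum_{L_0<L\le B}\frac1{r_L}\lesssim\frac V{L_0}. \tag{9}$$

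By subadditivity and Lemma 2, $R(\eta')\lesssim\sum\psi(a_\nu)$. For $q=1$ the same bound holds for $\lambda\|\eta'_u\|_1$, since $\|P_\nu\|_1\lesssim\ell^2$.

For $q=2$, split $\eta'_u$ into its fine and coarse parts. Lemma 4 bounds the fine part. Given $\zeta$, the coarse $c_\nu$ are independent and have mean zero. So the expected squared norm of the coarse part is $O(\sum\ell^2a_\nu^2)$, summed over the $u$-coefficients, and (9) bounds $\lambda$ times this sum.

Hence for some shift and some rounding, $J(\eta')$ is $O(V/L_0)$ plus a negligible term.

*The affine parts.* By (4) and Lemma 2(i) and (ii), the functions $v+\eta'_u$ and $w^*_j+\eta'_{w,j}$ have the form (5) on every long segment, except that the endpoint values of $f_0$ need not lie in $\mathcal Z$. These values have modulus $M^{O(1)}$, as do the values on junctions and short segments. For large $C_0$ we can round all of them to $\mathcal Z$, changing each pixel by at most $\delta_0$.

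The blocks are disjoint, so these changes define a field $\eta''$, and $J(\eta'')$ is negligible. Put $\eta=\eta'+\eta''$. Then $x^*+\eta\in\mathcal S_\zeta(u^\circ)$, and

$$J(\eta)\le2J(\eta')+2J(\eta'')\le C_1V/L_0+M^{-8}$$

for suitable absolute constants $C_0$ and $C_1$. Finally, $C_1/L_0\le\varepsilon/64$. □

**Proposition 3.** *Under* (C1)–(C3), *Algorithm* (6) *satisfies*

$$F(x^k)\le\big(1+\tfrac23\varepsilon\big)F^*+2^{-k}F(0).$$

*Proof.* Apply Proposition 2 to $x^\circ=x^k$ and the field $x^*$ of (C3). By (2), $V\le2F(x^*)+2F(x^k)$. Lemma 1(iii) gives

$$F(x^{k+1})-F^*\le\frac\varepsilon8F^*+\frac\varepsilon{16}\big(F(x^*)+F(x^k)\big)+2M^{-8}\le\frac12\big(F(x^k)-F^*\big)+\frac\varepsilon3F^*,$$

where we used $\varepsilon F^*\ge M^{-4}$. The statement follows by induction. □

**Lemma 5.** *Conditions* (C1)–(C3) *hold in both cases of Theorem 1, with $\kappa$ as stated there.*

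*Proof.* (a) We have $\varphi(t)\le t^p$ on $[0,1]$, which gives (C1). For both prices, $\psi(t)/t^p$ is non-decreasing, which gives (C2). For (C3), take $H=4M^2$ and a minimizer from Lemma 1(i).

(b) Let $s\ge1$ be the Lipschitz constant. On $[0,1]$ we have $\varphi(t)\le\min(1,st)$, so (C1) holds once $2^\kappa\ge s$. For (C2) it suffices to prove $t/\delta\le C\psi(t)/\psi(\delta)$ and to take $2^\kappa\ge C$.

Put $\bar\psi(t)=\lambda\ell^2t^q+\min(\ell\alpha_1,\alpha_2)\,t$. Considering $t\le1$ and $t\ge1$ separately, we find

$$\psi^u_\ell/s\le\bar\psi\le(1+\alpha_1/\lambda)\,\psi^u_\ell.$$

Since $\bar\psi(t)/t$ is non-decreasing, $C=s(1+\alpha_1/\lambda)$ works for $\psi^u_\ell$.

Let $s_\infty=\lim_{t\to\infty}\varphi(t)/t$. If $s_\infty>0$, then $C=s/s_\infty$ works for $\psi^w_\ell$, and (C3) holds as in (a). If $s_\infty=0$, choose $H_0\ge2\max(1,\max_i\|g_i\|_\infty)$ such that

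$$4\alpha_1\varphi(4t)\le\varepsilon\lambda t/32\qquad\text{for all }t\ge H_0. \tag{10}$$

Take a minimizer with $\|w\|_\infty\le4M^2$, and clip $w$ to $[-2H_0,2H_0]$. The only terms that can increase are the terms $\alpha_1\varphi(\nabla_iu-w_i)$ with $|\nabla_iu|>2H_0$.

Charge such a term to the endpoint $y$ of its edge with the larger value of $|u|$. Then $|u(y)|>H_0$, the term is at most $\alpha_1\varphi(4|u(y)|)$, and the data cost at $y$ is at least $\lambda|u(y)|/2$. Each pixel is charged at most four times. By (10), the energy increases by at most $\varepsilon F^*/16$.

This proves (C3) with $H=\min(2H_0,4M^2)$. For $t\le4H_0$ we have $\varphi(t)\ge t/(4H_0)$, so $C=4H_0s$ works for $\psi^w_\ell$. □

*Proof of Theorem 1.* We have $F(0)\le M^4$ and $\varepsilon F^*\ge M^{-4}$. By Lemma 5 and Proposition 3, $O(\log M)$ steps suffice. Proposition 1 bounds the cost of each step. □

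## 4. Computer vision applications

Up to an additive constant and normalization, the two potentials used in [13] are

$$\varphi(t)=(t+\gamma)^p-\gamma^p\qquad\text{and}\qquad\varphi(t)=\log(1+\beta t).$$

For the first one, $\varphi(t)/t^p=(1+\gamma/t)^p-(\gamma/t)^p$ is non-decreasing. Theorem 1(a) therefore applies for every $\gamma\ge0$, including the non-Lipschitz case $\gamma=0$.

The second one falls under Theorem 1(b). For fixed $\beta$, weights and data range, (10) holds with $H_0=O(\varepsilon^{-2})$, so $\kappa=O(\log(1/\varepsilon))$. Case (b) also covers truncated potentials such as $\min(t,1)$.

### 4.1. Image denoising

Denoising is the case $q=2$, $K=1$ of (1). For a noisy image, $F^*$ may consist mostly of the noise residual. An error of $\varepsilon F^*$ can then exceed the whole regularization cost. The following bound avoids this.

**Corollary 1.** *Let $q=2$, let $\varphi$ be as in Theorem 1(a), and let $x^*$ be any minimizer of $F$. In $M^{O(1/(p\varepsilon))}$ operations one can compute a field $x$ with*

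$$F(x)\le F^*+3\varepsilon R(x^*)+1/M.$$

*Proof.* The reduction to $\alpha_1\le4\alpha_2$ keeps $x^*$ a minimizer and leaves $F^*$ and $R(x^*)$ unchanged. So does clipping $w^*$ as in Lemma 1(i).

Run (6) with the objective $F+\varepsilon R$. We still have $D(u^k)\le D(0)$. Put

$$G_k=F(x^k)-F^*+\varepsilon R(x^k).$$

The midpoint $\bar x$ of $x^*$ and $x^k$ satisfies $D(\bar u)\ge F^*-R(x^*)-R(x^k)$. The parallelogram identity gives

$$\tfrac\lambda2\|u^*-u^k\|_2^2=D(u^*)+D(u^k)-2D(\bar u)\le F(x^k)-F^*+R(x^*)+R(x^k).$$

Hence $V\le3G_k/\varepsilon+3R(x^*)$. By Proposition 2 and Lemma 1(iii),

$$G_{k+1}\le\varepsilon R(x^*)+3J(\eta)\le\tfrac12G_k+\tfrac32\varepsilon R(x^*)+3M^{-8}.$$

The claim follows after $O(\log M)$ steps. □

### 4.2. Depth map fusion

The fusion model of [13] is the case $q=1$ of (1), where $g_1,\dots,g_K$ are the depth maps and the factor $1/K$ is absorbed into $\lambda$. Theorem 1 applies directly. It needs no assumption on the scene, the noise or the number of outliers, and $K$ enters the running time only through $M$.

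### 4.3. Optical flow

The proof of Theorem 1 uses that two fields of low energy are close to each other, by (2). Ambiguous matches destroy this property. We show that the conclusion then fails as well.

Each pixel $y$ is given a non-empty list $\mathcal L_y\subset Q^{-1}\mathbb Z^2\cap[-Q,Q]^2$ of candidate displacements, where $Q\le n$ is a positive integer. For a flow $u=(u^1,u^2)$ we minimize

$$F_{\rm flow}=\lambda\sum_y\operatorname{dist}_1\big(u(y),\mathcal L_y\big)+R(u^1,w^1)+R(u^2,w^2), \tag{11}$$

where $\operatorname{dist}_1$ is the $\ell_1$ distance. This matching cost is non-convex, unlike the linearized one in [13]. In this subsection $\lambda,\alpha_1,\alpha_2$ and $\varphi$ are fixed, and constants may depend on them.

**Theorem 2.** *Suppose that $\varphi(t)=O(t^p)$ as $t\to0$, where $0<p\le1$.*

*(i) For every $\xi>0$, it is NP-hard to approximate the minimum of* (11) *within a factor $n^{p/2-\xi}$.*

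*(ii) If $\varphi(Nt)\le\Gamma\varphi(t)$ for all $t$, a randomized algorithm with polynomially many operations achieves the expected factor $O(\Gamma\log n)$.*

Concavity always allows $\Gamma=\sqrt n$, and $\varphi(t)=t^p$ allows $\Gamma=n^{p/2}$. The two bounds therefore have the same exponent for $t^p$ and for every Lipschitz potential. The latter class includes convex TGV.

*Proof.* Put $c=\min(\lambda/8,\alpha_1/2,\alpha_2/2)$.

(i) We reduce from the question whether a graph on $\{1,\dots,k\}$, with at least one edge, has a clique of size $m$. Let $Q\ge2k$ and $N=3mQ$. Divide each axis into $m$ intervals of length $3Q$. Let $h_i$ be the trapezoid that rises linearly from 0 to 1 on the first third of interval $i$, equals 1 on the second third, and returns to 0 on the last.

Let $E_{ii}=\{(a,a):1\le a\le k\}$. For $i\ne j$, let $E_{ij}$ be the set of ordered pairs of adjacent vertices. If $y_1$ lies in interval $i$ and $y_2$ in interval $j$, set

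$$\mathcal L_y=\{(a\,h_i(y_1),\ b\,h_j(y_2)):(a,b)\in E_{ij}\}.$$

Suppose that $a_1,\dots,a_m$ is a clique. Take $u^1=\sum_ia_ih_i(y_1)$ and $u^2=\sum_ja_jh_j(y_2)$. Let $w^1,w^2$ be their gradients, continued constantly at the boundary. The data term vanishes. Each row of $u^1$ and each column of $u^2$ has at most $3m$ changes of slope, each of size at most $2k/Q$. Hence

$$F_{\rm flow}\le6mN\alpha_2\,\varphi(2k/Q)=O(m^2k\,Q^{1-p}).$$

Conversely, suppose that $F_{\rm flow}<cQ$. Assign to each column its data terms and the regularization terms of its vertical edges. For each $i$, at least $Q$ columns have $h_i=1$, so one of them has cost less than $c$.

On this column, $u^1$ is within $1/8$ of a sequence with values in $\{1,\dots,k\}$. The vertical second differences of $u^1$ have modulus less than $1/2$, because the proof of (3) uses only terms of this column. Thus the integer sequence has vanishing second differences. Since $N>k$, it is a constant $a_i$.

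In the same way, for each $j$ there is a row with $h_j=1$ on which $u^2$ is within $1/8$ of a constant integer $b_j$. At the crossing of the chosen column and row, the data term forces $(a_i,b_j)\in E_{ij}$. So $a_i=b_i$ for all $i$, and $a_1,\dots,a_m$ is a clique.

The two bounds differ by a factor of order at least $Q^p/(m^2k)$, while $n=9m^2Q^2$. Taking for $Q$ a sufficiently large fixed power of $2mk$ proves (i).

(ii) We use the following result [8, 5]. On any graph, a sum of non-negative unary costs and of distances between adjacent labels, in a metric space with $k$ labels, can be minimized within an expected factor $O(\log k)$ in randomized polynomial time.

Represent the flow and the slopes at a pixel $y$ by an affine map $A(y')=a+Wy'$, where $A(y)=u(y)$ and the rows of $W$ are $w^1(y)$ and $w^2(y)$. As labels take all such maps whose coefficients are multiples of $1/(Qn^C)$ and have modulus at most $n^C$, for a large integer constant $C$.

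If the minimum is less than $c/Q$, then by (3) the list points nearest to a minimizer have vanishing second differences. They form an affine flow, which is a single label and has energy zero. Otherwise, as in Lemma 1(i), some minimizer has polynomially bounded entries. Rounding it to labels adds at most $c/Q$ to the energy. In both cases the best labeling is within a factor 2 of the minimum.

Let $\Phi$ denote the sum of $\varphi$ over the entries of a vector or matrix. An edge from $y$ to its forward neighbor $y'$, with labels $A$ and $A'$, costs

$$e=\alpha_1\Phi\big((A-A')(y')\big)+\alpha_2\Phi(W-W').$$

The function $d(A,A')=\Gamma^{-1}\Phi(a-a')+\Phi(W-W')$ is a metric that does not depend on the edge. Since $\Phi((W-W')y')\le\Gamma\,\Phi(W-W')$, we have $d=O(e)$ and $e=O(\Gamma d)$. Applying the cited result to $d$ proves (ii). □

## 5. Conclusion

Under the assumptions of Theorem 1, non-convex TGV denoising and depth map fusion can be solved to any fixed relative accuracy in polynomial time. The data term keeps all good solutions close together, and their differences have short descriptions along the cuts of a dissection. With ambiguous matching costs this closeness is lost, and the same regularizer is NP-hard to approximate within a power of the image size.

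Our results do not cover deconvolution, the linearized flow model or the learned priors of [13]. It also remains open whether the exponent of the running time can be made independent of $\varepsilon$.

## References

[1] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5):753–782, 1998.

[2] M. Sh. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2(3):295–317, 1967.

[3] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 23(11):1222–1239, 2001.

[4] K. Bredies, K. Kunisch, and T. Pock. Total generalized variation. *SIAM Journal on Imaging Sciences*, 3(3):492–526, 2010.

[5] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3):485–497, 2004.

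[6] E. Fox-Epstein, R. Levin, and D. Meierfrankenfeld. PTAS for MAP assignment on pairwise Markov random fields in planar graphs. arXiv:1504.01311, 2015.

[7] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25(10):1333–1336, 2003.

[8] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49(5):616–639, 2002.

[9] M. Li, A. Shekhovtsov, and D. Huber. Complexity of discrete energy minimization problems. In *European Conference on Computer Vision*, 2016.

[10] D. Marx. On the optimality of planar and geometric approximation schemes. In *IEEE Symposium on Foundations of Computer Science*, 2007.

[11] P. Merino, D. Riera, and D. Villacís. DC optimization for quasinormed total variation image reconstruction. arXiv:2611.36587, 2026.

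[12] J. S. B. Mitchell. Guillotine subdivisions approximate polygonal subdivisions. *SIAM Journal on Computing*, 28(4):1298–1309, 1999.

[13] P. Ochs, A. Dosovitskiy, T. Brox, and T. Pock. An iterated $\ell_1$ algorithm for non-smooth non-convex optimization in computer vision. In *IEEE Conference on Computer Vision and Pattern Recognition*, 2013.

[14] P. Ochs, A. Dosovitskiy, T. Brox, and T. Pock. On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision. *SIAM Journal on Imaging Sciences*, 8(1):331–372, 2015.

[15] T. Pock, D. Cremers, H. Bischof, and A. Chambolle. Global solutions of variational models with convex regularization. *SIAM Journal on Imaging Sciences*, 3(4):1122–1145, 2010.

[16] T. Pock, L. Zebedin, and H. Bischof. TGV-fusion. In *Maurer Festschrift*, LNCS 6570, pages 245–258, 2011.

[17] R. Ranftl, T. Pock, and H. Bischof. Minimizing TGV-based variational models with non-convex data terms. In *Scale Space and Variational Methods in Computer Vision*, 2013.

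[18] O. Woodford, P. Torr, I. Reid, and A. Fitzgibbon. Global stereo reconstruction under second-order smoothness priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 31(12):2115–2128, 2009.

[19] H. Yserentant. On the multi-level splitting of finite element spaces. *Numerische Mathematik*, 49:379–412, 1986.
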